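\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcounter{remark}[section]
\renewcommand{\theremark}{\arabic{section}.\arabic{remark}}
\newenvironment{remark}{\par\medskip\noindent\refstepcounter{remark}{\bf Remark \theremark}\ }{\par\medskip}
\newenvironment{proof}{\par\noindent{\bf Proof:}\ }{\hfill\rule{1ex}{1ex}\par\medskip}

\begin{document}

\title{A Short Proof of Asymptotic Independence at Separated Times for Regenerative Processes with Dependent Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider regenerative processes built from an i.i.d.\ sequence of vectors of dependent cycles, with right continuous paths and nonarithmetic cycle lengths of finite positive mean. Jacobovic and Kella proved that they are asymptotically independent if the observation times, measured in mean cycle lengths, tend to infinity in a fixed order with ratios bounded away from one. We give a short proof of this theorem, in which one conditioning at a deterministic cycle number replaces the multivariate renewal equation and its analysis. Apart from a standard criterion for weak convergence, only the law of large numbers and the limit theorem for a single regenerative process are used.
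\end{abstract}

\bigskip
\noindent{\bf AMS Subject Classification (MSC2020):} Primary 60K05; Secondary 60F05, 60K25.

\section{Introduction}
Two of the models of Jacobovic and Kella \cite{jk17,jk19} illustrate the question at hand. In both, several regenerative processes are tied together because their $n$th cycles are dependent. Section~\ref{sec:main} contains the general setting, the theorem of \cite{jk17} (Theorem~\ref{thm:main} below) and the new proof. Section~\ref{sec:models} returns to the models. The theory of a single regenerative process can be found in, e.g., Chapter~VI of \cite{a03}.

\subsection{Parallel queues with dependent secondary jumps}\label{sec:queues}
Let $L_1,\ldots,L_m$ be independent L\'evy processes without negative jumps, with $EL_i(1)=-d_i<0$. Independently of these, let $(U_n^1,\ldots,U_n^m)$, $n\ge1$, be i.i.d.\ vectors with positive, possibly dependent, components. Queue $i$ starts at level $U_1^i$, follows the increments of $L_i$, and is raised to $U_{n+1}^i$ when it empties for the $n$th time. For one such queue and its connection with server vacations see, e.g., \cite{kw91}. Does the dependence between the queues survive in the limit?

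\subsection{A network observed at several times}\label{sec:network}
Let $Q(t)$ be the vector of queue lengths in a stable open Jackson network that starts empty. For distinct positive $\alpha_1,\ldots,\alpha_m$ and real $\beta_1,\ldots,\beta_m$, do the observations $Q(\alpha_it+\beta_i)$ become independent as $t\to\infty$?

\subsection{Earlier work}
The proof in \cite{jk17} solves a multivariate renewal equation and splits the solution into $2^m-1$ series. Estimates on the counting processes show that all but one of them vanish. In the remaining series, the process which has used the \emph{fewest} cycles is removed at a \emph{random} cycle number. The other $m-1$ processes are then observed at random times, and the hypothesis of the theorem must be verified again for these times before induction applies. (Our comparison is with the arXiv text. We have not seen the text of the journal version \cite{jk19}, and we know of no other proof.)

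From \cite{jk17} we keep the induction on $m$ and the use of the strong law to order the cycle counts. However, we remove the process which has used the \emph{most} cycles, and we do so at a \emph{deterministic} cycle number. Only this process is restarted, so the induction hypothesis applies to the others as it stands. The renewal equation, the series, the estimates on the counting processes and the second verification of the hypothesis all become unnecessary.

Conditioning on an initial segment and applying a limit theorem to the remainder is a classical device. See, e.g., R\'enyi's work on mixing \cite{r58} and the proof of Stam's lemma, on the asymptotic independence of a passage time and its overshoot, in Chapter~V of \cite{aa10}. Recently, Kordalis and Trevezas \cite[Theorem~6.2]{kt26} combined an ordering of passage times with scalar renewal convergence to obtain conditionally independent limits for Markov additive processes. They treat integer increments and thresholds that are tied to first order, and their assumptions include a Brownian functional limit.

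\section{The main result}\label{sec:main}
Let $m\ge1$ and let
\[
\xi_n=\bigl((X_n^1(\cdot),T_n^1),\ldots,(X_n^m(\cdot),T_n^m)\bigr),\qquad n\ge1,
\]
be i.i.d.\ copies of $\bigl((X^1(\cdot),T^1),\ldots,(X^m(\cdot),T^m)\bigr)$. Any dependence within this vector is allowed. As in \cite{jk17}, suppose that for every $i$:
\begin{description}
\item{(i)} $T^i\ge0$ is nonarithmetic and $\mu_i=ET^i\in(0,\infty)$;
\item{(ii)} $X^i(\cdot)$ has a metric state space and almost surely (a.s.) right continuous paths.
\end{description}
Put $S_0^i=0$, $S_n^i=T_1^i+\cdots+T_n^i$, $N^i(t)=\sup\{n\,|\,S_n^i\le t\}$ and
\begin{equation}\label{eq:reg}
X_i(t)=X^i_{N^i(t)+1}\bigl(t-S^i_{N^i(t)}\bigr),\qquad t\ge0.
\end{equation}
Let $\pi_i$ be the probability measure whose integrals are
\begin{equation}\label{eq:pi}
\pi_i(g)=\frac1{\mu_i}E\int_0^{T^i}g(X^i(s))\,ds
\end{equation}
for nonnegative or bounded Borel $g$. We use two textbook facts. Recall that a continuity set of a measure is a Borel set whose boundary is null.
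\begin{description}
\item{(A)} \emph{A single regenerative process} \cite[Theorem~VI.1.2]{a03}. Under (i) and (ii), the law of $X_i(s)$ converges weakly to $\pi_i$ as $s\to\infty$.\footnote{Cycles of length zero may be deleted, since this changes neither (\ref{eq:reg}) nor the ratio (\ref{eq:pi}).} Thus $Ef(X_i(s))\to\pi_i(f)$ if $f$ is bounded and continuous, or is the indicator of a continuity set of $\pi_i$.
\item{(B)} \emph{Rectangles determine convergence} (\cite[Theorem~3.1]{b68}; see also Remark~\ref{rem:sep}). Let $\pi,\rho$ be laws on metric spaces, carried by separable sets. If $P(Y_t\in A,Z_t\in C)\to\pi(A)\rho(C)$ for all continuity sets $A$ of $\pi$ and $C$ of $\rho$, then $(Y_t,Z_t)$ converges in distribution to $\pi\times\rho$.
\end{description}
Convergence in distribution on a product space is understood with the usual proviso that the limit laws are carried by separable sets. This is needed only for (B). Relation (\ref{eq:product}) below, which is the form in which \cite{jk17} proves the theorem, is obtained for arbitrary metric spaces.

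\begin{theorem}[Jacobovic and Kella]\label{thm:main}
Assume (i) and (ii). Let $v_1,\ldots,v_m$ be nonnegative deterministic functions with $v_m(t)\to\infty$ as $t\to\infty$ and
\begin{equation}\label{eq:gap}
\liminf_{t\to\infty}\frac{v_i(t)}{v_{i+1}(t)}>\frac{\mu_i}{\mu_{i+1}},\qquad 1\le i<m.
\end{equation}
Then, for all bounded continuous $f_1,\ldots,f_m$,
\begin{equation}\label{eq:product}
\lim_{t\to\infty}E\prod_{i=1}^mf_i\bigl(X_i(v_i(t))\bigr)=\prod_{i=1}^m\pi_i(f_i),
\end{equation}
and $\bigl(X_1(v_1(t)),\ldots,X_m(v_m(t))\bigr)$ converges in distribution (with the proviso above) to a vector whose components are independent and have the laws $\pi_1,\ldots,\pi_m$ given by (\ref{eq:pi}).
\end{theorem}

The statement in \cite{jk17} also assumes $\mu_1\le\cdots\le\mu_m$, which we do not need.

\medskip
\begin{proof}
We use induction on $m$, the case $m=1$ being (A). Let $m\ge2$, suppress the argument $t$, and write $u_i=v_i/\mu_i$ and $Z=(X_2(v_2),\ldots,X_m(v_m))$.

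By (\ref{eq:gap}) there is $c>1$ such that $u_i\ge c^2u_{i+1}$ for all $i<m$ and all large $t$. Take $n=\lceil cu_2\rceil$. Then $n\to\infty$, $\liminf v_1/n\ge c\mu_1$, and $\limsup v_j/n\le\mu_j/c$ for $j\ge2$. Since $S_n^i/n\to\mu_i$ a.s., we have a.s.
\begin{equation}\label{eq:cut}
v_1-S_n^1\to\infty,\qquad v_j-S_n^j\to-\infty\quad(j\ge2).
\end{equation}
In particular, the event $B=\{S_n^1\le v_1,\ S_n^j>v_j\text{ for all }j\ge2\}$ satisfies $P(B)\to1$.

The event $B$ is determined by $\xi_1,\ldots,\xi_n$. On $B$ so is $Z$, because there $N^j(v_j)+1\le n$ for $j\ge2$. Also, on $B$ we have $X_1(v_1)=\tilde X(v_1-S_n^1)$, where $\tilde X$ is built as in (\ref{eq:reg}) from the cycles $(X_k^1(\cdot),T_k^1)$, $k>n$. The process $\tilde X$ is distributed like $X_1$ and is independent of $\xi_1,\ldots,\xi_n$.

Let $f$ be as in (A) for $i=1$, and let $\varphi$ be measurable for the product $\sigma$-field, with $|f|,|\varphi|\le1$. Put $h(s)=Ef(X_1(s))$ for $s\ge0$ and $h(s)=0$ for $s<0$. Conditioning on $\xi_1,\ldots,\xi_n$ gives\footnote{After a null set is discarded, right continuity makes the processes jointly measurable in time and $\omega$. Hence $h$ is Borel and the identity follows from Fubini's theorem.}
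\[
E\bigl[f(X_1(v_1))\varphi(Z)1_B\bigr]=E\bigl[h(v_1-S_n^1)\varphi(Z)1_B\bigr],
\]
and therefore
\begin{equation}\label{eq:key}
\bigl|E[f(X_1(v_1))\varphi(Z)]-\pi_1(f)E\varphi(Z)\bigr|
\le E\bigl|h(v_1-S_n^1)-\pi_1(f)\bigr|+2P(B^c).
\end{equation}
By (A), $h(s)\to\pi_1(f)$ as $s\to\infty$. So the right side tends to zero by (\ref{eq:cut}) and bounded convergence.

Now apply the induction hypothesis to $Z$. Taking $f=f_1$ and $\varphi(z)=\prod_{j\ge2}f_j(z_j)$, with each $f_i$ scaled so that $|f_i|\le1$, yields (\ref{eq:product}). Taking $f$ and $\varphi$ to be indicators of continuity sets of $\pi_1$ and $\pi_2\times\cdots\times\pi_m$ yields the joint convergence, by (B).
\end{proof}

The two corollaries of \cite{jk17} follow by choosing the times. For the first, let all $m$ processes coincide, arrange the $\alpha_i$ in decreasing order and take $v_i(t)=(\alpha_it+\beta_i)^+$. For the second, arrange the $\mu_i$ in increasing order and take $v_i(t)=(t+\beta_i)^+$.

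\begin{corollary}\label{cor:one}
Let $X$ be a process of the form (\ref{eq:reg}) satisfying (i) and (ii). For distinct positive $\alpha_i$ and real $\beta_i$, the variables $X(\alpha_it+\beta_i)$, $1\le i\le m$, are asymptotically independent and have a common limit law.
\end{corollary}

\begin{corollary}\label{cor:means}
If (i) and (ii) hold and the means $\mu_i$ are distinct, then for any real $\beta_i$ the variables $X_i(t+\beta_i)$, $1\le i\le m$, are asymptotically independent.
\end{corollary}

\begin{remark}\label{rem:sep}
This remark matters only for nonseparable state spaces. Even there the proviso holds automatically, unless a state space has a discrete subset of real-valued measurable cardinality \cite[Appendix~III]{b68}. Fact (B) is stated in \cite{b68} for separable spaces, but the usual argument needs only the proviso. Indeed, an open set $G$ in the product then contains countably many products of open balls with null boundaries whose union has the same limit measure as $G$. By inclusion--exclusion, the probabilities of finite unions of these products converge. Hence the lower limit of the probability of $G$ is at least its limit measure, which is the portmanteau criterion. This argument tests only sets in the product $\sigma$-field. If the vector is not Borel measurable, the probability of $G$ is read as an inner probability.
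\end{remark}

\section{The two models revisited}\label{sec:models}
Each corollary answers one of the questions in the Introduction. Both applications are due to \cite{jk17}.

\subsection{Parallel queues with dependent secondary jumps}
In Subsection~\ref{sec:queues}, let a cycle end when the queue empties, and freeze its path from then on. Condition on all the $U_n^i$ and apply the strong Markov property to each $L_i$. The cycles are then independent, and the law of the $n$th cycle of queue $i$ depends only on $i$ and $U_n^i$. Hence, unconditionally, the $\xi_n$ are i.i.d. The mean cycle lengths are $\mu_i=EU_1^i/d_i$ (see, e.g., \cite{kw91}). If these are finite and distinct and the cycle lengths are nonarithmetic, Corollary~\ref{cor:means} gives a product form limit.

\subsection{A network observed at several times}
The process $Q$ of Subsection~\ref{sec:network} is a positive recurrent Markov chain, which regenerates on each return to the empty state. The cycle length has a finite mean. It also has a density, since a cycle begins with an exponential holding time that is independent of the rest of the cycle. By Corollary~\ref{cor:one}, the observations converge jointly to independent copies of the stationary queue length vector.

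\begin{remark}
Condition (\ref{eq:gap}) entered the proof only through (\ref{eq:cut}), and convergence in probability there is enough for (\ref{eq:key}) to vanish. Consequently, if every $T^i$ also has a finite variance, (\ref{eq:gap}) can be weakened to
\[
\frac{u_i(t)-u_{i+1}(t)}{\sqrt{u_i(t)}}\to\infty,\qquad 1\le i<m,
\]
where $u_i=v_i/\mu_i$ as before. To see this, put $d=u_1-u_2$ and take $n=\lceil(u_1+u_2)/2\rceil$. Then $d\to\infty$, and for large $t$ we have $v_1-n\mu_1\ge\mu_1(d/2-1)$ and $n\mu_j-v_j\ge\mu_jd/2$ for $j\ge2$. Since $\mathrm{Var}(S_n^i)=O(u_1)=o(d^2)$, Chebyshev's inequality gives (\ref{eq:cut}) in probability. The rest of the proof is unchanged.
\end{remark}

\begin{thebibliography}{99}
\bibitem{a03} Asmussen, S. (2003). {\em Applied Probability and Queues}, 2nd edition. Springer.
\bibitem{aa10} Asmussen, S. and H. Albrecher. (2010). {\em Ruin Probabilities}, 2nd edition. World Scientific.
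\bibitem{b68} Billingsley, P. (1968). {\em Convergence of Probability Measures}. Wiley.
\bibitem{jk17} Jacobovic, R. and O. Kella. (2017). Asymptotic independence of regenerative processes with dependent cycles. arXiv:1711.07664.
\bibitem{jk19} Jacobovic, R. and O. Kella. (2019). Asymptotic independence of regenerative processes with a special dependence structure. {\em Queueing Systems}, {\bf 93}, 139--152.
\bibitem{kw91} Kella, O. and W. Whitt. (1991). Queues with server vacations and L\'evy processes with secondary jump input. {\em Ann. Appl. Probab.}, {\bf 1}, 104--117.
\bibitem{kt26} Kordalis, L. and S. Trevezas. (2026). Multi-time Markov renewal chains and stratified renewal theorems. arXiv:2607.07283.
\bibitem{r58} R\'enyi, A. (1958). On mixing sequences of sets. {\em Acta Math. Acad. Sci. Hungar.}, {\bf 9}, 215--228.
\end{thebibliography}

\end{document}
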